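\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\ \mbox{QED.}\par\medskip}
\newcommand{\Filter}{\texttt{Filter}}
\newcommand{\MsetLeq}{\texttt{MsetLeq}}
\newcommand{\setMax}{\mathtt{setMax}}
\newcommand{\setMin}{\mathtt{setMin}}
\newcommand{\ms}{\mathbf}

\title{\textbf{Filtering the Multiset Ordering Constraint:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The multiset ordering constraint compares two vectors of variables
by the values they take, regardless of position. Frisch, Hnich, Kiziltan,
Miguel and Walsh showed that, when its $n$ variables are distinct,
generalised arc-consistency can be enforced in time $O(nb+d)$. Here $b$ is
the cost of adjusting a bound, and the values are numbered by $d$
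consecutive integers. In this paper, we give a short, self-contained proof
of their theorem. We read the constraint as a linear inequality between
polynomials. One comparison of degrees and one threshold then replace the
seven theorems of the original case analysis. The argument also proves the
original algorithm correct, and it covers large domains, strict ordering and
entailment in a few lines each.
\end{abstract}

\section{Introduction}

Constraint solvers rely on filtering algorithms to discard values that
cannot appear in a solution. The most that can be asked of such an algorithm
for a single constraint is generalised arc-consistency (GAC). The multiset
ordering constraint $\vec X\leq_m\vec Y$ was introduced by Frisch, Hnich,
Kiziltan, Miguel and Walsh \cite{FHK03,FHK09}. It serves to break symmetry
in matrix models and to search for leximin optimal solutions \cite{BL07}.

The main result of \cite{FHK09} is that their algorithm \MsetLeq{} either
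detects that the constraint has no solution or enforces GAC, in time
$O(nb+d)$ (Theorems 14 and 16 there).\footnote{Theorem, section and line
numbers of \cite{FHK09} refer to the arXiv version.} The $n$ variables are
assumed distinct, their values are numbered by $d$ consecutive integers, and
$b$ is the cost of adjusting a bound. The proof places two pointers and two
flags on a pair of occurrence vectors. Seven theorems (Theorems 5--11) then
go through the positions that the bounds of a variable can have relative to
the pointers. These cases are delicate: \cite{FHK09} corrects both a pruning
rule and the treatment of strict ordering in \cite{FHK03}. We know of no
proof along different lines.

In this paper, we prove the same result without that case analysis. We give
a value $v$ the weight $z^v$, where $z$ is an indeterminate. The constraint
then has a polynomial \emph{slack}, and moving a variable of either vector
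away from its most favourable value has a \emph{cost} $z^t-z^s$ with $s<t$.
Degrees decide whether the slack covers this cost, except for a single $t$,
where the answer is a threshold on $s$.

Several ingredients come from earlier work. Exponential weights with a
numerical base were proposed in \cite{KS02}, and a similar encoding appears
in \cite{SFV95}. Filtering by slack is the usual treatment of linear
inequalities (see for instance \cite{HS02}). Our order on polynomials is the
lexicographic order on occurrence vectors used in \cite{FHK03,FHK09}, and
ordering multisets by a cone of difference vectors is classical
\cite{Mar89}. Accordingly, our Theorems \ref{th:weight} and \ref{th:slack}
recast Theorems 1--4 of \cite{FHK09}, and our $\alpha$ is their first
pointer. The simplification lies in Theorem \ref{th:threshold}, which does
the work of their Theorems 5--11. None of our proofs depends on a result of
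these papers.

Section \ref{sec:back} fixes the notation. Section \ref{sec:alg} contains
the proof, first for a simplified algorithm and then for \MsetLeq{} itself.
Large domains are treated in Section \ref{sec:large}. Section \ref{sec:ext}
deals with strict ordering, entailment and incremental propagation. We
compare with other approaches in Section \ref{sec:alt} and conclude in
Section \ref{sec:concl}.

\section{Formal Background}
\label{sec:back}

\subsection{Constraints and Propagation}

Each variable $V$ has a finite, non-empty domain $\mathcal D(V)$ of
integers, with bounds $\min(V)$ and $\max(V)$. A \emph{support} for a value
of $V$ is an assignment from the domains that uses this value and satisfies
the constraint. The constraint is \emph{GAC} if every value has a support.
It is \emph{disentailed} if no assignment satisfies it, and \emph{entailed}
if all assignments do.

The operation $\setMax(V,c)$ removes the values above $c$ from
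$\mathcal D(V)$, and $\setMin(V,c)$ removes those below $c$. Each takes time
at most $b$, where $b\geq1$. Reading a bound, and adding or comparing
integers, take constant time. Whenever a running time mentions $d$, we
assume as in \cite{FHK09} that the $d$ distinct values have already been
renamed, in order, to form an interval $[l,u]$.

\subsection{The Multiset Ordering Constraint}

\begin{definition}
\label{def:order}
For finite multisets of integers, $\ms x<_m\ms y$ holds iff $\ms y$ is
non-empty and one of the following is true: $\ms x$ is empty;
$\max\ms x<\max\ms y$; or the two maxima are equal and $<_m$ holds after one
copy of this value is deleted from each side. We write $\ms x\leq_m\ms y$ if
$\ms x<_m\ms y$ or $\ms x=\ms y$.
\end{definition}

The constraint $\vec X\leq_m\vec Y$ requires $\ms x\leq_m\ms y$, where
$\ms x$ and $\ms y$ are the multisets of values assigned to the non-empty
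vectors $\vec X=\langle X_0,X_1,\ldots\rangle$ and
$\vec Y=\langle Y_0,Y_1,\ldots\rangle$. The vectors may differ in length,
and $n$ denotes the sum of their lengths. \emph{Throughout the paper, as in
\cite{FHK09}, these $n$ variables are distinct.}

\subsection{Notation}

A \emph{polynomial} is a finite sum $P=\sum_v P_vz^v$ with integer
coefficients and integer, possibly negative, exponents. Its degree $\deg P$
is the largest $v$ with $P_v\neq0$. We put $\deg0=-\infty$ and
$z^{-\infty}=0$.

A non-zero polynomial is \emph{positive} if its leading coefficient is
positive, and $P<Q$ means that $Q-P$ is positive. A sum of positive
polynomials is positive. Hence this is a total order in which inequalities
can be added and rearranged as usual. We shall repeatedly use that
\begin{equation}
\label{eq:deg}
Q\geq0\ \text{ and }\ \deg P<\deg Q\quad\Longrightarrow\quad P<Q,
\end{equation}
which holds because $Q-P$ has the same leading term as $Q$.

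The \emph{weight} of a multiset is $w(\ms x)=\sum_{v\in\ms x}z^v$, where
repeated elements are counted repeatedly.

\section{A Filtering Algorithm and Its Proof}
\label{sec:alg}

We illustrate the idea in Section \ref{sec:example} and prove the main
result in Sections \ref{sec:theory} and \ref{sec:details}. Section
\ref{sec:msetleq} transfers it to the algorithm of \cite{FHK09}.

\subsection{A Worked Example}
\label{sec:example}

For ease of comparison, we borrow the example of \cite{FHK09}:
\[
\begin{array}{lllllll}
\vec X=&\langle\{5\},&\{4,5\},&\{3,4,5\},&\{2,4\},&\{1\},&\{1\}\rangle\\
\vec Y=&\langle\{4,5\},&\{4\},&\{1,2,3,4\},&\{2,3\},&\{1\},&\{0\}\rangle
\end{array}
\]
With every $X_i$ at its minimum and every $Y_j$ at its maximum, the weight
of $\vec Y$ exceeds that of $\vec X$ by
\[
S=z^4-z^2-z+1.
\]
Raising some $X_i$ from $s$ to $t$ uses up $z^t-z^s$ of this slack, and so
does lowering some $Y_j$ from $t$ to $s$. Every such move with $t<4$ is
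affordable, and none with $t>4$ is. For $t=4$ we need $z^2+z-1\leq z^s$,
that is, $s\geq3$. Thus $X_2$ may rise from 3 to 4, but $X_3$ may not rise
from 2 to 4. Likewise $Y_2$ may drop from 4 to 3 and no further. The values
that remain are:
\[
\begin{array}{lllllll}
\vec X=&\langle\{5\},&\{4\},&\{3,4\},&\{2\},&\{1\},&\{1\}\rangle\\
\vec Y=&\langle\{5\},&\{4\},&\{3,4\},&\{2,3\},&\{1\},&\{0\}\rangle
\end{array}
\]

\subsection{Theoretical Background}
\label{sec:theory}

We need three results. The first turns the constraint into an inequality,
the second describes the supported values by their costs, and the third
compares a cost with the slack.

\begin{theorem}
\label{th:weight}
$\ms x<_m\ms y$ iff $w(\ms x)<w(\ms y)$, and $\ms x\leq_m\ms y$ iff
$w(\ms x)\leq w(\ms y)$.
\end{theorem}
\begin{proof}
Two multisets are equal iff their weights are, so it is enough to prove the
first claim. As long as $\ms x$ and $\ms y$ have a common maximum, delete
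one copy of it from each. This affects neither inequality. If both multisets
end up empty, both inequalities are false. Otherwise the largest remaining
value lies in just one of them. That multiset is the greater by Definition
\ref{def:order}, and it has the greater weight by (\ref{eq:deg}).
\end{proof}

\begin{definition}
The \emph{slack} of $\vec X\leq_m\vec Y$ is
\[
S=\sum_j z^{\max(Y_j)}-\sum_i z^{\min(X_i)}.
\]
The \emph{cost} of $v\in\mathcal D(X_i)$ is $z^v-z^{\min(X_i)}$, and the
cost of $v\in\mathcal D(Y_j)$ is $z^{\max(Y_j)}-z^v$.
\end{definition}
Each variable has one \emph{free} value of cost 0, namely $\min(X_i)$ or
$\max(Y_j)$. Every other cost is positive and has the form $z^t-z^s$ with
$s<t$.

\begin{theorem}
\label{th:slack}
$\vec X\leq_m\vec Y$ is disentailed iff $S<0$. If $S\geq0$, then a value has
a support iff its cost is at most $S$, and removing all other values
establishes GAC.
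\end{theorem}
\begin{proof}
For any assignment, $w(\ms y)-w(\ms x)$ is $S$ minus the total cost of the
assigned values. By Theorem \ref{th:weight}, the assignment satisfies the
constraint iff this total is at most $S$. The cheapest assignment uses only
free values and costs 0, which gives the first claim. The cheapest
assignment containing a given value completes it with free values, and so
costs just what that value costs. This gives the criterion for support. When
$S\geq0$ no free value is removed, so these supports survive the removals.
\end{proof}

\begin{definition}
\label{def:theta}
Given $S\geq0$, let $\alpha=\deg S$ and $R=z^\alpha-S$. The \emph{threshold}
is
\[
\theta=\begin{cases}
-\infty&\text{if }R\leq0,\\
\deg R&\text{if }0<R\leq z^{\deg R},\\
\deg R+1&\text{otherwise.}
\end{cases}
\]
\end{definition}
Informally, $\theta$ is the logarithm of $R$ to base $z$, rounded up.

\begin{theorem}
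\label{th:threshold}
Let $S\geq0$ and let $s<t$ be integers. Then
\[
z^t-z^s\leq S\quad\text{iff}\quad
t<\alpha\ \text{ or }\ (t=\alpha\text{ and }s\geq\theta).
\]
\end{theorem}
\begin{proof}
The polynomials $z^t-z^s$ and $S$ are non-negative, with degrees $t$ and
$\alpha$. So (\ref{eq:deg}) settles the case $t\neq\alpha$. For $t=\alpha$
the inequality reads $R\leq z^s$. If $R\leq0$, this holds for every $s$. If
$R>0$, then by (\ref{eq:deg}) it fails for $s<\deg R$ and holds for
$s>\deg R$, and Definition \ref{def:theta} tests $s=\deg R$ directly. Either
way it holds iff $s\geq\theta$.
\end{proof}

\subsection{Algorithm Details and Theoretical Properties}
\label{sec:details}

The algorithm applies Theorem \ref{th:threshold} to each variable in turn.

\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm} \Filter}\\
\hline
1&\textbf{if} $S<0$ \textbf{then} fail\\
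2&compute $\alpha$ and $\theta$ by Definition \ref{def:theta}\\
3&\textbf{foreach} $X_i$ \textbf{do}\\
4&\quad\textbf{if} $\min(X_i)\geq\theta$ \textbf{then} $c:=\alpha$
  \textbf{else} $c:=\alpha-1$\\
5&\quad$\setMax(X_i,\max\{c,\min(X_i)\})$\\
6&\textbf{foreach} $Y_j$ \textbf{do}\\
7&\quad\textbf{if} $\max(Y_j)>\alpha$ \textbf{then}
  $\setMin(Y_j,\max(Y_j))$\\
8&\quad\textbf{if} $\max(Y_j)=\alpha$ \textbf{then}
  $\setMin(Y_j,\min\{\theta,\alpha\})$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[Main theorem]
\label{th:main}
Let the $n$ variables of $\vec X$ and $\vec Y$ be distinct. \Filter{} fails
iff $\vec X\leq_m\vec Y$ is disentailed. Otherwise it removes exactly the
values without support and establishes GAC. If the values lie in an interval
of $d$ integers, it runs in time $O(nb+d)$, after an initialisation in time
$O(n+d)$.
\end{theorem}
\begin{proof}
By Theorem \ref{th:slack}, line 1 is correct, and we must show that for
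$S\geq0$ exactly the values of cost at most $S$ are kept. The free values
are visibly kept. For any other value $v$ we apply Theorem
\ref{th:threshold}.

For $X_i$, take $s=\min(X_i)$ and $t=v$. The cost is at most $S$ iff
$v\leq c$, which is what line 5 enforces. For $Y_j$, take $s=v$ and
$t=\max(Y_j)$. The cost is at most $S$ for no such $v$ if $t>\alpha$, for
precisely the $v\geq\theta$ if $t=\alpha$, and for all $v$ if $t<\alpha$.
This is what lines 7 and 8 enforce.

We store $S$ as an array of $d$ coefficients, filled in time $O(n+d)$. Lines
1 and 2 involve a constant number of subtractions, sign tests and degree
computations, each of which is one scan in time $O(d)$. The loops take time
$O(b)$ per variable.
\end{proof}

During search, the array is kept up to date by adjusting two entries
whenever some $\min(X_i)$ or $\max(Y_j)$ changes. Removing any other value
alters neither the slack nor the remaining costs, so only these events need
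to wake the algorithm.

\subsection{Correctness of the Original Algorithm}
\label{sec:msetleq}

The proof of the main theorem is complete. Since \cite{FHK09} states the
result for the particular algorithm \MsetLeq, we now check that its second
pointer and its two flags merely compute $\theta$.

\MsetLeq{} stores the number $ox_v$ of variables $X_i$ with minimum $v$, and
the number $oy_v$ of variables $Y_j$ with maximum $v$. We describe it in
terms of $S_v=oy_v-ox_v$. In one downward scan, it fails if $S<0$, and
otherwise finds $\alpha=\deg S$ together with:
\begin{itemize}
\item $\beta$, the largest $v<\alpha$ with $S_v<0$, or $-\infty$ if there is
none;
\item $\gamma$, true iff $\beta\neq-\infty$ and $S_v=0$ for all
$\beta<v<\alpha$;
\item $\sigma$, true iff $\sum_{v<\beta}S_vz^v<0$.
\end{itemize}
Write $\phi$ for ``$\gamma$ and $S_\alpha=1$''. When $\phi$ holds, write
$\psi$ for ``$S_\beta<-1$ or $\sigma$''. Lines B1--B11 and C1--C9 of
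\MsetLeq{} apply the following rules to the variables that have more than
one value.
\begin{enumerate}
\item If $\min(X_i)\geq\alpha$, call $\setMax(X_i,\min(X_i))$.
\item If $\min(X_i)<\alpha\leq\max(X_i)$, call $\setMax(X_i,\alpha)$.
Tighten this to $\alpha-1$ if $\phi$ holds and either $\min(X_i)<\beta$, or
$\min(X_i)=\beta$ and $\psi$ holds.
\item If $\max(Y_j)>\alpha$, call $\setMin(Y_j,\max(Y_j))$.
\item If $\max(Y_j)=\alpha$, $\min(Y_j)\leq\beta$ and $\phi$ holds, call
$\setMin(Y_j,\beta)$. Tighten this to $\beta+1$ if $\psi$ holds.
\end{enumerate}

\begin{theorem}
Theorem \ref{th:main} also holds with \MsetLeq{} in place of \Filter.
\end{theorem}
\begin{proof}
Both algorithms fail iff $S<0$, so let $S\geq0$. The polynomial
$R=z^\alpha-S$ is positive iff $S$ has leading coefficient 1 and a negative
second term, that is, iff $\phi$ holds. In that case $\deg R=\beta$, and
\[
R-z^\beta=(-S_\beta-1)z^\beta-\sum_{v<\beta}S_vz^v
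\]
is positive iff $\psi$ holds. Hence $\theta$ is $-\infty$ if $\phi$ fails,
$\beta$ if $\phi$ holds but $\psi$ fails, and $\beta+1$ if both hold. In
particular $\theta\leq\beta+1\leq\alpha$.

The condition for tightening in rule 2 is therefore $\min(X_i)<\theta$, and
the bound set in rule 4 is $\theta$. So rules 1 and 2 are lines 4 and 5 of
\Filter, and rules 3 and 4 are lines 7 and 8, except that \MsetLeq{} skips
some calls that would remove nothing. Its counts are initialised in time
$O(n+d)$, its scan takes time $O(d)$, and its rules take time $O(b)$ per
variable.
\end{proof}

\section{Large Domains}
\label{sec:large}

When $d$ is much larger than $n$, Section 5 of \cite{FHK09} develops a
second procedure to recover the pointers and flags from sorted vectors. For
us, only the representation of $S$ changes.

\begin{theorem}
On arbitrary finite integer domains, \Filter{} can be run in time
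$O(n\log n+nb)$, including initialisation.
\end{theorem}
\begin{proof}
Sort the $n$ monomials defining $S$ by exponent, combine like terms and drop
zeros. On the resulting list, each operation in lines 1 and 2 takes time
$O(n)$.
\end{proof}

\section{Extensions}
\label{sec:ext}

We next recover the two extensions in Section 6 of \cite{FHK09}, and then
address a question raised in the conclusions of that paper.

\subsection{Strict Ordering}

Strict ordering needs no algorithm of its own.

\begin{theorem}
If all elements of $\ms x$ and $\ms y$ are at least $l$, and $\ms x'$ is
$\ms x$ with the element $l-1$ added, then $\ms x<_m\ms y$ iff
$\ms x'\leq_m\ms y$.
\end{theorem}
\begin{proof}
Let $P=w(\ms y)-w(\ms x)$. By Theorem \ref{th:weight}, we must show that
$P>0$ iff $P\geq z^{l-1}$. If $P>0$ then $\deg P\geq l$, and (\ref{eq:deg})
applies. The converse holds as $z^{l-1}>0$.
\end{proof}

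To enforce GAC on $\vec X<_m\vec Y$, we thus append to $\vec X$ a new
variable with domain $\{l-1\}$, where $l$ is the smallest value in the
initial domains. Both $n$ and $d$ grow by one, so the time bounds are
unchanged.

\subsection{Entailment}

\begin{theorem}
$\vec X\leq_m\vec Y$ is entailed iff
$\sum_jz^{\min(Y_j)}-\sum_iz^{\max(X_i)}\geq0$.
\end{theorem}
\begin{proof}
This polynomial is the least value of $w(\ms y)-w(\ms x)$ over all
assignments. Apply Theorem \ref{th:weight}.
\end{proof}

It can be stored, updated and tested in the same way as $S$.

\subsection{Incremental Propagation}

Frisch \emph{et al.} ask whether incremental propagation can take less than
linear time. One call may have to prune linearly many variables, so we
measure the time against the number of variables affected. We assume that
the solver reports which variables have had their bounds changed since the
last call, whether by pruning or by backtracking.

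\begin{theorem}
After an initialisation in time $O(n\log n)$, a call to \Filter{} that
follows changes to the bounds of $k$ variables, and itself prunes $p$
variables, can be executed in time $O((k+p+1)\log n+pb)$.
\end{theorem}
\begin{proof}
Keep the non-zero terms of $S$ in a balanced search tree ordered by
exponent. In a second such tree, keep the variables $V$ that have more than
one value, ordered lexicographically by the key $(\max(V),-\min(V))$. If we
remember the previous bounds of each variable, the $k$ changes are recorded
in time $O(k\log n)$.

Lines 1 and 2 need only the leading terms of $S$, of $R$ and, when $R>0$, of
$R-z^{\deg R}$. These are determined by the first three terms of $S$, which
we find in time $O(\log n)$.

The largest cost in $\mathcal D(V)$ is $z^{\max(V)}-z^{\min(V)}$, whichever
vector contains $V$. By Theorem \ref{th:threshold}, the variables to be
pruned are therefore those whose key exceeds $(\alpha,-\theta)$. We take
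these $p$ variables from the top of the second tree, prune each as in
\Filter, and reinsert those that still have more than one value. This takes
time $O((p+1)\log n+pb)$ and leaves $S$ unchanged.
\end{proof}

\section{Alternative Approaches}
\label{sec:alt}

The closest relative of our argument is the arithmetic constraint of
\cite{KS02}, in which the length of the vectors plays the role of $z$.
Section 7.1 of \cite{FHK09} shows that bound consistency on this constraint
prunes as much as GAC on the multiset ordering. It sets the encoding aside
because the numbers grow too large, and the equivalence alone gives no
$O(nb+d)$ bound: the usual propagator would perform a computation on long
numbers for every variable. Theorem \ref{th:threshold} supplies the missing
step, since it lets a constant number of such computations serve all the
variables at once. Keeping $z$ symbolic also avoids carries, so that $S$
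stays sparse on large domains.

The constraint can also be decomposed into cardinality or sorting
constraints followed by a lexicographic ordering. Both decompositions prune
strictly less than GAC \cite[Section 7.2]{FHK09}, so they do not yield the
main theorem.

\section{Conclusions}
\label{sec:concl}

We have given a short proof that GAC on the multiset ordering constraint
over distinct variables can be enforced within the time bounds of
\cite{FHK09}, and that \MsetLeq{} does so. A value is supported exactly when
the slack covers its cost, and two numbers, $\alpha$ and $\theta$, decide
this for every value in both vectors. The correspondence between raising an
$X_i$ and lowering a $Y_j$ is already used inside the proof of Theorem 8 of
\cite{FHK09}. Building it into the definition of cost, and comparing
polynomials as a whole rather than entry by entry, is what removes the case
analysis. Our results are theoretical, and whether the incremental version
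is faster in a solver remains to be tested.

\end{document}
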